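# A Gradient Method with Polylogarithmic Dependence on Horizon and Conditioning for a Class of Convex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider discrete-time control problems with a linear system, smooth strongly convex control costs, and a smooth convex terminal cost. The system and the costs are unknown, and only exact gradients of the total cost are available. We give a randomized method which reduces the cost error by a factor $\epsilon$ from any starting point. It uses $O(sL^4)$ gradient evaluations if the controls are scalar, or if their cost is additive over components, and $O(s^2m^2L^5)$ evaluations for general $m$-dimensional controls. Here $s$ is at most the state dimension, and $L$ is logarithmic in the number of variables, the condition number, and $1/\epsilon$. If the Hessian of the terminal cost stays within a bounded factor of a fixed matrix, the system enters $L$ only through a double logarithm, so exponential instability is allowed. For scalar controls the linear dependence on $s$ is optimal. We also show that a Hessian which is merely diagonal minus rank one at every point can force a number of evaluations linear in the number of variables.

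## I. Introduction

When a control problem has linear dynamics and no cost on intermediate states, the Hessian of its cost functional is a block diagonal matrix plus a matrix of small rank $s$. Bertsekas [1], building on Luenberger [2], exploited this form. He scaled by the block diagonal part and restarted the conjugate gradient method every $s+1$ steps. One such cycle solves a linear-quadratic problem, however long the horizon and however unstable the system. For nonquadratic costs the rate results of [1] are asymptotic, and the scaling matrices must be supplied.

This leaves open whether roughly $s$ gradient evaluations suffice globally for nonquadratic costs. The general theory gives much larger bounds. Cutting plane methods need a number of evaluations proportional to the number of variables [3]. Accelerated gradient methods need the square root of the condition number [4], which is exponential in the horizon for an unstable system.

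Later work treats parts of the structure. The nonquadratic bounds in [5], [6] reduce the effect of large eigenvalues, but they depend polynomially on the rest of the spectrum and on the variation of the Hessian. The methods of [7], [8] benefit when the whole gradient stays near a small subspace. A fixed diagonal scaling can be learned from gradients, at the price of a factor equal to the square root of the dimension [9]. Decomposition methods, classical [10] and recent [11], require the coupling to be known and the terms of the cost to be separately accessible. When only the total gradient is available, we know of no earlier bound that is polylogarithmic in both the horizon and the condition number, even for $s=1$.

We obtain such a bound for linear systems and smooth, strongly convex cost functionals, using randomization and exact arithmetic. For scalar controls it is $s$ times a polylogarithmic factor. The difficulty is that the separable and low-rank parts of the gradient cannot in general be told apart. We show that a random division of the stages into two groups separates them on all but $O(s\log N)$ of the $N$ stages. The exceptional stages need not be identified: each either betrays itself or does no harm.

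Section II gives the assumptions. The method is described in Section III and analyzed in Section IV. Section V gives the lower bounds.

## II. The Class of Problems

Consider the system and cost functional

$$x_{k+1}=A_kx_k+B_ku_k,\qquad k=0,\dots,N-1, \tag{1}$$

$$J(u)=G(x_N)+\sum_{k=0}^{N-1}l_k(u_k), \tag{2}$$

where $x_k\in R^n$, $u_k\in R^m$, and $x_0$ is fixed. The final state is a constant plus $Mu$, for an $n\times Nm$ matrix $M$. We call the $m$ coordinates of $u_k$ the *block* $k$. A prime denotes transposition, matrix inequalities are in the semidefinite sense, and $\log$ is to base 2.

We use only the following properties. The functions are twice continuously differentiable, $1\le s\le Nm$, and $\Gamma\ge4$.

**(A1)** $\nabla J(u)=\lambda(u)+w(u)$, where $\lambda(u)$ has blocks $\nabla l_k(u_k)$, and $w(u)$ lies in a fixed subspace $\mathcal R$ of dimension at most $s$.

**(A2)** $I\le\nabla^2l_k\le\kappa I$ everywhere, for every $k$.

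**(A3)** $Q\le\nabla^2J\le\kappa Q$ everywhere, for a fixed matrix $Q$ with $I\le Q\le\Gamma I$ and $\operatorname{rank}(Q-I)\le s$.

For (1) and (2), (A1) holds with $\mathcal R$ equal to the range of $M'$, so we may take $s\le n$. Given (A2), there are two ways to verify (A3).

a) If $G$ is convex with bounded Hessian, take $Q=I$ and increase $\kappa$ until it bounds $\nabla^2J$.

b) If $P\le\nabla^2G\le\kappa P$ for a fixed $P\ge0$, take $Q=I+M'PM$. Then $\kappa$ does not depend on the system. If the norms of $A_k$, $B_k$, and $P$ are at most $a\ge4$, we may take $\log\log\Gamma=O(\log N+\log\log a)$.

State costs of the same kind at $j$ different stages are covered with $s\le jn$. If each $l_k$ is a sum of functions of single components, we regard the components as blocks and take $m=1$.

A method is given $N,m,s,\kappa,\Gamma$, and $\epsilon\in(0,1)$. It may evaluate $\nabla J$ exactly at any point, and it has no other information about the problem. We count gradient evaluations only. After a translation the starting point is $0$. With $u^*$ the minimizer and $J^*=J(u^*)$, the aim is to find $u$ such that

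$$J(u)-J^*\le\epsilon\,[J(0)-J^*]. \tag{3}$$

We write

$$L=\log(2Nm\kappa/\epsilon)+\log\log\Gamma .$$

All constants implied by $O(\cdot)$ are absolute.

## III. Description of the Method

The method maintains a small subspace $W$. It minimizes $J$ over manifolds $y+W^\perp$, and it chooses these manifolds by central cuts. We first recall the cutting procedure.

### *Central Cuts*

Start with a ball of radius $2R$ in $R^d$. At each step let $z$ be the center of gravity of the remaining set, obtain a vector $\gamma$, and discard all $\zeta$ with $\gamma'(\zeta-z)\ge0$. If $\gamma=0$, everything is discarded and the process ends. Otherwise at most a fraction $1-1/e$ of the volume remains [12]. Hence for $\delta\le R$:

> **(C)** After $O(d\log(2R/\delta))$ cuts, every ball of radius $\delta$ inside the initial ball contains a discarded point.

This gives a standard root finder. Let $\Theta:R^d\to R^d$ be $\beta$-Lipschitz and strongly monotone with modulus $\alpha$. Suppose its root $z^*$ is within $R$ of a known point, and its values are available with error at most $\eta\le\beta R$. Cut with the computed values, take $\delta=\eta/\beta$, and return the center whose computed value is smallest. After $O(d\log(2\beta R/\eta))$ evaluations the returned point satisfies

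$$\|\Theta(z)\|\le5\beta\eta/\alpha. \tag{4}$$

Indeed, by (C) some cut discards a point within $\delta$ of $z^*$. If the center of that cut is at distance $r$ from $z^*$, then $\alpha r^2\le\eta r+(\beta r+\eta)\delta$. Thus $r\le3\eta/\alpha$, and (4) follows.

### *Scaling*

This phase is performed once. Let $\tau=2s\lceil\log\log\Gamma\rceil$ and $H_0=I$. For $t=0,\dots,\tau-1$, draw $\omega_t$ uniformly from the unit sphere and set

$$h_t=H_t^{-1/2}\omega_t,\qquad r_t=\nabla J(h_t)-\nabla J(0),\qquad H_{t+1}=H_t+\frac{r_tr_t'}{r_t'h_t}. \tag{5}$$

The correction is the positive term of the BFGS update. Put $H=H_\tau$.

### *Separation of the Gradient*

Choose a set $S$ of blocks once, including each block independently with probability $1/2$. Let $\bar S$ be its complement, and let $u^S$ be the vector equal to $u$ on $S$ and to zero on $\bar S$.

We maintain a subspace $V$, initially $\{0\}$, and a set of blocks $D$, initially empty. A move from a point $a$ to a point $b$ is *explained on* a set of blocks $Z$ if $\nabla J(b)-\nabla J(a)$ agrees on $Z$ with some vector of $V$.

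A *separation call* at $u$ evaluates $\nabla J(u^S)$ and $\nabla J(u)$. It tests the move from $0$ to $u^S$ on $\bar S\setminus D$, and the move from $u^S$ to $u$ on $S\setminus D$. If they are explained by $v^1,v^2\in V$, it returns

$$\tilde\lambda(u)=\nabla J(u)-v^1-v^2. \tag{6}$$

Otherwise one move is unexplained on its test set $Z$. Split that move into two successive moves, each changing half of its blocks. By linearity one of them is unexplained on the same $Z$. Repeating this, with at most $\lceil\log N\rceil$ evaluations, gives an unexplained move that changes a single block. Add its gradient difference to $V$ and its block to $D$. We call this a *discovery*.

Testing sampled entries against a growing span is an idea from adaptive matrix completion [13]. There a new column can be read in full. Here the blocks that are moved cannot be read, which is why the move is first reduced to one block.

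### *Minimization on a Manifold*

We maintain a second set of blocks $F$, initially empty. Blocks outside $D\cup F$ are *free*. Let

$$W=\operatorname{range}(H-I)+V+\{\text{vectors supported on }D\cup F\},$$

and let $\Pi$ be the orthogonal projection onto $W^\perp$. By (6),

$$\Pi\nabla J(u)=\Pi\tilde\lambda(u). \tag{7}$$

Given $y$ and $\xi\in(0,1/2)$, a *run* seeks a point with

$$u\in y+W^\perp,\qquad\|\Pi\nabla J(u)\|\le\xi\|\Pi\nabla J(y)\|. \tag{8}$$

It changes only free blocks, and it uses separation calls as if each $\tilde\lambda_k$ depended on $u_k$ alone. After every call, it checks for each free block $k$ and each pair of its calls, at $u$ and $\bar u$, that

$$\Big\|\tilde\lambda_k(u)-\tilde\lambda_k(\bar u)-\frac{\kappa+1}2(u_k-\bar u_k)\Big\|\le\frac{\kappa-1}2\|u_k-\bar u_k\|. \tag{9}$$

If (9) fails, $k$ is added to $F$ and the run is *interrupted*. A discovery also interrupts the run. In the following description, vectors are restricted to the free blocks.

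*Case $m=1$.* Start at $u=y$ and repeat the following step $O(\log(\kappa/\xi))$ times. Let $a=\|\Pi\tilde\lambda(u)\|$, and stop if $a=0$. Form the grid

$$\pm a2^{-j},\qquad j=0,\dots,K,\qquad K=\lceil\log(3\kappa\sqrt N)\rceil.$$

For each grid point $t$, make a call at $u+t\mathbf 1$, where $\mathbf 1$ is the vector of ones. For $0<|t|\le a$, let $[t]$ denote $t$ rounded away from zero to the grid. Define

$$U_k(h_k)=\int_0^{h_k}\tilde\lambda_k(u+[t]\mathbf 1)\,dt. \tag{10}$$

Minimize $\sum_kU_k(h_k)$ over $h\in W^\perp$ with $|h_k|\le a$, and replace $u$ by $u+h$. This minimization is a linear program. The step is related to the piecewise linear approximations of [14] and to iterative refinement [15].

*General $m$.* We use price decomposition. Let $W_0$ be the restriction of $W$ to the free blocks, so that $\dim W_0\le\tau+s$. For a price $p\in W_0$, solve the equations $\tilde\lambda_k(u)=p_k$ by the root finder, with each call serving all blocks at once. Denote the result by $\hat u(p)$. Apply the root finder in $W_0$ to $(I-\Pi)(\hat u(p)-y)$, and return $y+\Pi(\hat u(p)-y)$. The radii and tolerances are given in the proof of Proposition 3.

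In both cases the run begins with a call at $y$ and ends with a call at the returned point.

### *Main Iteration*

Write $\|u\|_H^2=u'Hu$ and $\|g\|_*^2=g'H^{-1}g$. Define

$$\chi=2\kappa\,[400\tau^2Nm(1+\tau\kappa)]^2,\qquad R=\chi\|\nabla J(0)\|_*,\qquad \xi=\Big(\frac{\epsilon}{10\chi^7}\Big)^{1/2},$$

$$s_0=\lceil 8s\ln(N+1)\rceil+32,\qquad d=\tau+s+m(s+2s_0).$$

We may assume $R>0$. Keep a basis $b_1,\dots,b_j$ of $W$ that is orthonormal for $\|\cdot\|_*$, and extend it whenever $W$ grows. Stop with failure if $j>d$.

Apply central cuts in $R^d$ to the ball of radius $2R$ about $0$, with $\delta=\xi R$. Coordinates beyond $j$ are reserved for directions not yet found, as in [8]. At the center $z$, make a run from

$$y=\sum_{i\le j}z_iH^{-1}b_i .$$

If it is interrupted, extend the basis and try again with the same $z$. When a run returns $u$, write

$$\nabla J(u)=\sum_{i\le j}\gamma_ib_i+\Pi\nabla J(u), \tag{11}$$

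and cut with $\gamma$, padded with zeros. The output is the returned point with the least $\|\nabla J\|_*$.

*Theorem 1:* Assume (A1)–(A3). With probability at least $0.9$, the method outputs a point satisfying (3) after

a) $O(sL^4)$ gradient evaluations if $m=1$;

b) $O(s^2m^2L^5)$ gradient evaluations for general $m$.

## IV. Analysis of the Method

We first show that scaling removes the ill-conditioning caused by the system. The determinant is used as a potential, as is customary for quasi-Newton methods.

*Proposition 1:* With probability at least $0.95$, we have $\chi^{-1}H\le\nabla^2J(u)\le\chi H$ for all $u$.

*Proof:* Put $\beta=1+\tau\kappa$ and $\theta=1/(400\tau^2Nm)$. We have $r_t=Yh_t$, where $Y$ is a mean of Hessians, so $Q\le Y\le\kappa Q$. By the Cauchy–Schwarz inequality, $r_tr_t'/(r_t'h_t)\le Y$. Hence $I\le H_t\le\beta Q$.

Let $\rho_t$ be the largest eigenvalue of $H_t^{-1/2}QH_t^{-1/2}$, with unit eigenvector $e_t$. The sequence $\rho_t$ is nonincreasing, and $\rho_0\le\Gamma$. A coordinate of a uniform unit vector in $R^\nu$ has magnitude below $c/\sqrt\nu$ with probability at most $c$. Thus with probability at least $0.95$ we have $(e_t'\omega_t)^2\ge\theta$ for all $t$. Since $h_t'H_th_t=1$, on this event

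$$\frac{\det H_{t+1}}{\det H_t}=1+\frac{r_t'H_t^{-1}r_t}{r_t'h_t}\ge r_t'h_t\ge h_t'Qh_t\ge\theta\rho_t. \tag{12}$$

Let $\bar\rho_t=\max(1,\rho_t)$ and $C=H_t^{-1/2}H_{t+2s}H_t^{-1/2}$. At most $2s$ eigenvalues of $C$ differ from one. Also $C\le\beta H_t^{-1/2}QH_t^{-1/2}$. Since $H_t\ge I$ and $Q-I$ has rank at most $s$, at most $s$ eigenvalues of $C$ exceed $\beta$, and none exceeds $\beta\bar\rho_t$. With (12) this gives

$$(\theta\rho_{t+2s})^{2s}\le\det C\le\beta^{2s}\bar\rho_t^{\,s}.$$

Thus every $2s$ steps the number $\bar\rho_t(\theta/\beta)^2$ is replaced by at most its square root. Therefore $\rho_\tau\le2(\beta/\theta)^2=\chi/\kappa$. The result follows from (A3) and $H\le\beta Q$. Q.E.D.

We next bound the errors of separation. For a set of blocks $Z$, let $\mathcal R(Z)$ be the space of vectors of $\mathcal R$ that vanish on $Z$. Let $\sigma(Z)$ be the set of blocks on which some vector of $\mathcal R(Z)$ is nonzero. Define

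$$X=D\cup\sigma(S\setminus D)\cup\sigma(\bar S\setminus D).$$

The set $X$ can only grow as $D$ grows. It is unknown to the method.

*Proposition 2:* For any sequence of separation calls:

a) there are at most $s$ discoveries, so $|D|\le s$ and $\dim V\le s$;

b) whenever (6) is returned, $\tilde\lambda_k(u)=\nabla l_k(u_k)+w_k(0)$ for every $k\notin X$.

Moreover:

c) on an event of probability at least $0.95$ that depends only on $S$ and $\mathcal R$, we have $|X|\le s+2s_0$ at all times.

*Proof:* By (A1), the gradient difference of a move agrees with a vector of $\mathcal R$ on the blocks that are not moved. Hence every vector of $V$ agrees outside $D$ with a vector of $\mathcal R$.

a) Let $\mathcal R_0$ be the space of vectors of $\mathcal R$ that agree outside $D$ with a vector of $V$. This space never shrinks. At a discovery, the new gradient difference agrees outside the new block with some $r\in\mathcal R$. The test set contains neither that block nor any block of $D$, and the move is unexplained on it. So $r$ is not in the old $\mathcal R_0$, although it is in the new one. Each discovery therefore raises $\dim\mathcal R_0$.

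b) Let $r^1\in\mathcal R$ agree with $v^1$ outside $D$. The first test shows that

$$w(u^S)-w(0)-r^1\in\mathcal R(\bar S\setminus D).$$

Thus $v^1=w(u^S)-w(0)$ outside $X$. In the same way, $v^2=w(u)-w(u^S)$ outside $X$. Substitute these in (6).

c) We use a counting argument familiar from the theory of $\varepsilon$-nets [16]. Every space $\mathcal R(Z)$ is obtained by requiring at most $s$ blocks to vanish, since each nonredundant block lowers the dimension. Hence there are at most $(N+1)^s$ distinct sets $\sigma(Z)$.

By Hoeffding's inequality, a fixed set of $q$ blocks has fewer than $q/4$ members in one of $S,\bar S$ with probability at most $2e^{-q/8}$. So, except with probability $2e^{-4}<0.05$, every set $\sigma(Z)$ of size greater than $s_0$ has more than $s_0/4\ge s$ members in each of $S$ and $\bar S$.

But $\sigma(S\setminus D)$ meets $S$ only within $D$, and $|D|\le s$. Its size is therefore at most $s_0$. The same holds for $\sigma(\bar S\setminus D)$. Q.E.D.

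The values returned on $X$ may be wrong. The next proposition shows that a wrong value matters only if it causes an interruption.

*Proposition 3:* A run either is interrupted or returns a point satisfying (8). In either case the number of its separation calls is

$$O\big(\log(2N\kappa)\log(\kappa/\xi)\big)\ \text{ if } m=1,\qquad O\big((\tau+s)m\log^2(N\kappa/\xi)\big)\ \text{ in general}.$$

Every block added to $F$ belongs to $X$.

*Proof:* By (A2) and Proposition 2b), a block outside $X$ satisfies (9). This proves the last statement.

Consider the data collected by a run before any interruption. By Kirszbraun's theorem [17], a Lipschitz map from a subset of $R^m$ into $R^m$ extends to $R^m$ with the same constant. Applied to (9), it gives for each free block a map $\Phi_k:R^m\to R^m$ that matches the data and satisfies (9) everywhere. Thus $\Phi=(\Phi_k)$ is $\kappa$-Lipschitz and strongly monotone with modulus one.

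The run is exactly the one that would result if $\Phi$ answered every call. It therefore suffices to analyze it for $\Phi$. Calls are made at both $y$ and the returned point, so (7) transfers the conclusion to $J$.

*Case $m=1$.* Here $\Phi$ is the gradient of a separable function $f=\sum_k f_k$. Let $u+h^*$ minimize $f$ on the manifold, and let $\Delta=f(u)-f(u+h^*)$. Strong convexity and smoothness give

$$\|h^*\|\le a,\qquad \frac{a^2}{2\kappa}\le\Delta\le\frac{a^2}2. \tag{13}$$

Since $\Phi_k$ is increasing, $U_k(h_k)\ge f_k(u_k+h_k)-f_k(u_k)$.

Let $t_0=a2^{-K}$. For $t>t_0$ we have $[t]\le2t$, so $\Phi_k(u_k+[t])\le\Phi_k(u_k+2t)$. For $0<t\le t_0$ the same inequality holds with $\kappa t_0$ added on the right. Integrating, and arguing symmetrically for negative $t$, we obtain

$$U_k(h_k^*/2)\le\tfrac12[f_k(u_k+h_k^*)-f_k(u_k)]+\kappa t_0^2 .$$

The point $h^*/2$ is feasible for the linear program. By (13) and the choice of $K$, $N\kappa t_0^2\le\Delta/4$. Hence each step multiplies $\Delta$ by at most $3/4$. By (13), $j$ steps multiply $a^2$ by at most $\kappa(3/4)^j$. Each step makes $2K+3$ calls, which proves the claim.

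*General $m$.* Let $a=\|\Pi\Phi(y)\|$. If $a=0$, the run returns $y$. The inverse $\Phi^{-1}$ exists, is 1-Lipschitz, and is strongly monotone with modulus $\kappa^{-2}$. The same constants apply on $W_0$ to

$$\Theta(p)=(I-\Pi)(\Phi^{-1}(p)-y).$$

At $p^0=(I-\Pi)\Phi(y)$ we have $\|\Phi^{-1}(p^0)-y\|\le a$. The root of $\Theta$ is therefore within $\kappa^2a$ of $p^0$. Every trial price is within $2\kappa^2a$ of $p^0$, and so satisfies $\|\Phi^{-1}(p)-y\|\le3\kappa^2a$.

Set $\eta=\xi a/(6\kappa^3)$. By (4), $O(m\log(N\kappa/\xi))$ calls suffice to make $\|\hat u(p)-\Phi^{-1}(p)\|\le\eta$. This evaluates $\Theta$ with error at most $\eta$. By (4) again, $O((\tau+s)\log(\kappa/\xi))$ such evaluations give a price with $\|\Theta(p)\|\le5\kappa^2\eta$.

The returned point $u$ is then within $6\kappa^2\eta$ of $\Phi^{-1}(p)$. Since $\Pi p=0$, we get $\|\Pi\Phi(u)\|\le6\kappa^3\eta=\xi a$. Q.E.D.

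*Proof of Theorem 1:* Assume the events of Propositions 1 and 2c). Then $|D\cup F|\le s+2s_0$. Consequently $\dim W\le d$, and there are at most $2s+2s_0$ interruptions. By Proposition 1,

$$\frac{\|\nabla J(u)\|_*^2}{2\chi}\le J(u)-J^*\le\frac\chi2\|\nabla J(u)\|_*^2,\qquad\|u^*\|_H\le R. \tag{14}$$

Every starting point of a run has $\|y\|_H\le2R$, so $\|\nabla J(y)\|_*\le3\chi R$. Since $H$ is the identity on $W^\perp$, we have $\|\Pi g\|\le\|g\|_*$ for all $g$. By (8), every returned point therefore satisfies $\|\Pi\nabla J(u)\|\le3\chi R\xi$.

Let $b_1,\dots,b_j$ be the final basis. Let $z^*$ have coordinates $b_i'u^*$, padded with zeros. The vectors $H^{-1}b_i$ are orthonormal for $\|\cdot\|_H$, so $\|z^*\|\le R$. By (C), some point $\zeta$ within $\xi R$ of $z^*$ has been discarded. Put

$$v=u^*+\sum_{i\le j}(\zeta_i-z_i^*)H^{-1}b_i .$$

Then $b_i'v=\zeta_i$ for $i\le j$, and $J(v)-J^*\le\chi\xi^2R^2/2$.

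Let $z,u,\gamma,\Pi$ belong to the step that discarded $\zeta$. For each basis vector known at that step, $b_i'u=z_i$. From (11), with $e=\Pi\nabla J(u)$,

$$\nabla J(u)'(v-u)=\gamma'(\zeta-z)+e'(v-u)\ge e'(v-u).$$

Since $\nabla^2J\ge I$, it follows that $J(v)\ge J(u)-\|e\|^2/2$. Using (14),

$$J(u)-J^*\le5\chi^2\xi^2R^2\le10\chi^5\xi^2[J(0)-J^*].$$

By (14), the error of the output is at most $\chi^2$ times this bound. This proves (3).

Finally, $\log(1/\xi)=O(L)$, $\tau+s_0=O(sL)$, and $d=O(smL)$. There are thus $O(smL^2)$ runs, including the interrupted ones. By Proposition 3, each costs $O(L^2)$ evaluations if $m=1$ and $O(smL^3)$ in general. Scaling and discoveries cost $O(sL)$ in all. Q.E.D.

*Example 1:* Consider the scalar system $x_{k+1}=2x_k+u_k$, which illustrates instability in [1]. Let $G$ and the $l_k$ be arbitrary functions with continuous second derivatives in $[1,\kappa]$, and let $N\ge2$. The condition number of $\nabla^2J$ is at least $4^{N-1}/\kappa$. Nevertheless $s=1$ and $\log\log\Gamma=O(\log N)$. The method therefore needs $O(\log^4(N\kappa/\epsilon))$ gradients, without knowing the system or the costs.

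## V. An Example Giving Lower Bounds

We now show that the factor $s$ is necessary. We also show that the fixed subspace in (A1) cannot be replaced by a pointwise rank condition on the Hessian. The example is a smoothed form of the maximum functions used in [3].

*Theorem 2:* Let $q\ge6$, $\kappa=101q^7$, and $\epsilon=1/(8q^3)$. There is a family of twice continuously differentiable functions on $R^q$ with the following properties.

a) At every point, $I\le\nabla^2J\le\kappa I$, and $\nabla^2J$ is a diagonal matrix minus a positive semidefinite matrix of rank at most one.

b) Every randomized method that uses at most $q/3$ gradient evaluations fails to achieve (3), with probability greater than $1/2$, on some member of the family.

*Proof:* Let $K=q^3$ and $\Lambda=25qK^2$. For $c\in\{7,14,\dots,7K\}^q$ define

$$g_c(u)=\min_t\Big\{t+\frac13\sum_{k,\pm}\big(\pm(u_k-c_k)-t\big)_+^3\Big\},\qquad J_c(u)=\frac12\|u\|^2+\Lambda g_c(u).$$

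The function $g_c$ is convex. Write $r_k^\pm=(\pm(u_k-c_k)-t)_+$. The minimizing $t$ is the unique solution of

$$\sum_{k,\pm}(r_k^\pm)^2=1, \tag{15}$$

and it is continuously differentiable in $u$ by the implicit function theorem. With $a_k=r_k^+-r_k^-$, differentiation gives

$$\frac{\partial g_c}{\partial u_k}=(r_k^+)^2-(r_k^-)^2,\qquad\nabla^2g_c=2\operatorname{diag}(r_k^++r_k^-)-\frac{2aa'}{\sum_{k,\pm}r_k^\pm}.$$

Since $r_k^\pm\le1$, this proves a).

Let $\rho=\|u-c\|_\infty$. By (15), $t\ge\rho-1$, and hence $\rho-1\le g_c(u)\le\rho$. It follows that $-\Lambda\le J_c^*\le J_c(c)\le\Lambda$ and $J_c(0)-J_c^*\le8K\Lambda$. A point satisfying (3) thus has $J_c(u)\le2\Lambda$, so $\rho\le3$. Such a point determines $c$.

Fix a deterministic method that makes $T\le q/3$ evaluations. Call $k$ *active* at $u$ if $r_k^++r_k^->0$. For an active index, $|u_k-c_k|\in(\rho-1,\rho]$. By (15), the gradient can be computed from the values $c_k$ on any set that contains the active indices.

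An execution can therefore be reconstructed from the following data:

- the order in which indices first become active;
- the number of new active indices at each evaluation;
- the value $c_k$ for the first new index at each evaluation;
- the sign of $u_k-c_k$ for every other new index.

The sign suffices because $|u_k-c_k|$ is then known to within one, and $c_k$ is a multiple of 7. The number of distinct executions is consequently at most

$$q!\;2^{q+T}K^T2^q\le(2^{7/3}q^2)^q .$$

Each succeeds for at most one of the $q^{3q}$ vectors $c$. The fraction of successes is at most $(2^{7/3}/q)^q<1/2$. Averaging over the random choices of a method proves b). Q.E.D.

To compare this with Theorem 1, take $q=s\le N$. Let (1) be a shift register that holds the last $s$ scalar controls, and let $l_k(u_k)=u_k^2/2$ and $G=\Lambda g_c$. Then (A1)–(A3) hold with $Q=I$, and more than $s/3$ evaluations are necessary. So Theorem 1a) is optimal up to its factor $L^4$.

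Taking instead $q=N$, we see that a single rank-one term whose direction moves with $u$ can force more than $N/3$ evaluations.

## VI. Conclusions

For linear systems with scalar or componentwise additive control costs, under the convexity and smoothness assumptions of Section II, the count of about $s$ gradients found in [1] for quadratic problems holds globally, up to logarithmic factors. It requires neither a model nor second derivatives. For general control blocks the count is still polylogarithmic in the horizon and the conditioning, but we do not claim that the factor $s^2m^2$ is sharp.

These results concern information. The method uses exact rank tests and centers of gravity, and we have not analyzed rounding errors. We have also not treated systems in which the control enters nonlinearly, which [1] allows. There the low-rank term moves with $u$ and is positive semidefinite when $G$ is convex. The moving term in Theorem 2 has the opposite sign, so neither of our theorems settles that case.
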